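# Optimal Randomization Tests with External Data in Adaptive Clinical Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Biomarker trials often use unblinded interim results to restrict eligibility, change the sample size or stop. Ren et al. (2025) showed that, with fixed enrollment and exchangeable treatment assignments, a permutation test informed by external data maximizes the Bayesian expected power among all $\alpha$-level tests of no treatment effect. We remove both restrictions on the design. For any prespecified protocol with finitely many steps and options, any working model and any prior, we construct a $p$-value that is exactly uniform under the null hypothesis and maximizes the expected power at every level simultaneously. Its validity requires no assumption on the external data, and in the setting of Ren et al. it gives their test. In an enrichment trial its power can tend to one while every test that conditions on the outcomes and interim decisions has power at most $2\alpha$. We then obtain the same optimality for the one-sided hypothesis that, given the history of the trial, the therapy benefits no patient. Both optimality results are exact in finite samples.

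## 1 Introduction

When the efficacy of a therapy varies across biomarker subgroups, a randomized clinical trial (RCT) can gain power by concentrating enrollment on the patients who appear to benefit (Simon and Simon, 2013). It can also draw on external data (ED) from earlier studies. Ren et al. (2025) proposed an ED augmented permutation test (ED-PT), whose statistic is the marginal likelihood of the trial data given the ED. Their Proposition 1 states that the ED-PT has level $\alpha$ and maximal Bayesian expected power (BEP). The argument goes back to Lehmann and Stein (1949). Related results cover survival outcomes (Arfè et al., 2019) and general assignment mechanisms on a fixed set of units (Zhong, 2025).

These results do not apply when unblinded data determine who is enrolled. Other assignments would have led to other patients, whose outcomes are unknown even under the null hypothesis, so the trial cannot be re-randomized. Valid tests exist. One can use a statistic with a known null distribution (Simon and Simon, 2013), combine stagewise $p$-values (Brannath et al., 2002), or condition on the interim decisions, as in the selective randomization test of Freidling et al. (2024). Optimality has been studied for conditional error functions in parametric models (Brannath and Bauer, 2004) and for betting tests in one-sample problems (Baas et al., 2026; Clerico et al., 2026; Taga et al., 2026). To our knowledge, the most powerful randomization-based test for a general adaptive trial was not known.

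A second gap concerns the sign of the effect. The ED-PT can reject because the therapy is harmful, and the one-sided variants of Ren et al. are supported under harm only by simulations. Valid one-sided tests are available for bounded nulls (Caughey et al., 2023) and for stochastic dominance (Arnold et al., 2026), but they are not designed to maximize the BEP.

We address both gaps. Proposition 1 gives the optimal test for an adaptive protocol and contains the result of Ren et al. as its one-step case. Proposition 2 shows that numerical approximations leave the level intact, and bounds their cost in power. Proposition 3 gives the optimal one-sided test for priors that allow both benefit and harm, and Corollary 1 also optimizes the protocol.

Several ingredients are borrowed. Passing error probability between stages is the conditional error principle (Proschan and Hunsberger, 1995), and nesting $p$-values is the idea of recursive combination tests (Brannath et al., 2002). Our recursion starts from a selective $p$-value of Freidling et al. The one-sided step uses the level-set argument of isotonic regression (Robertson et al., 1988).

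## 2 Method

### 2.1 Notation

We condition throughout on everything known before the first randomization, including the ED $\mathcal D_E$ and any covariates already recorded. The trial has $T$ steps. At step $t$ the protocol draws a pair $(S_t,A_t)$ from a finite set, and then a record $Z_t$ is observed.

- The *decision* $S_t$ contains the choices that can change which patients are seen, such as eligibility, cohort size and stopping.
- $A_t$ contains the treatment assignments made at step $t$.
- $Z_t$ contains the newly available outcomes and covariates. It lies in a standard Borel space that may depend on $S_1,\dots,S_t$.

Any component can be trivial, as all are once the trial has stopped. We write
$$\mathcal D_t=(S_j,A_j,Z_j)_{j\le t},\qquad W_t=(S_j,Z_j)_{j\le t},\qquad \mathcal D=\mathcal D_T,$$
and call $W_t$ the *blinded history*. The protocol is a list of known probabilities $g_t(s_t,a_t\mid d_{t-1})$, which may depend on the entire unblinded past.

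The null hypothesis of no treatment effect is
$$H_0:\quad Z_t\ \text{is independent of}\ (A_1,\dots,A_t)\ \text{given}\ (W_{t-1},S_t),\qquad t=1,\dots,T. \tag{1}$$
Thus the set $\mathcal P_0$ of null distributions consists of the laws
$$\prod_{t=1}^T g_t(s_t,a_t\mid d_{t-1})\,r_t(dz_t\mid w_{t-1},s_t) \tag{2}$$
with arbitrary kernels $r_t$. Equivalently, a table with one record $z_t(s_1,\dots,s_t)$ for each sequence of decisions is drawn in advance from any distribution, and the trial reads the entries along its own path. If the only decisions are to stop or continue, this is Fisher's sharp null for a fixed sequence of patients.

The setting of Ren et al. has $T=1$. We condition on the covariates and the number of treated patients, $S_1$ is trivial, $A_1$ is uniform over the permutations of the assignment vector, and $Z_1$ is the vector of outcomes. Then (1) is their permutation-invariance hypothesis.

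A test $\phi(\mathcal D)\in[0,1]$ has level $\alpha$ if $\mathbb E_p\phi\le\alpha$ for every null distribution $p$.

### 2.2 An ED Augmented Randomization Test for Adaptive Trials

*Working model.* The model specifies densities $q_\theta(z_t\mid d_{t-1},s_t,a_t)$ with respect to $\sigma$-finite measures $\nu_t$ on the record spaces. The ED enter through the posterior $\pi(d\theta\mid\mathcal D_E)$. As in Ren et al., let
$$m(d)=\int\prod_{t=1}^T q_\theta(z_t\mid d_{t-1},s_t,a_t)\,\pi(d\theta\mid\mathcal D_E).$$
We define $m$ in the same way for initial segments of the data and assume that these integrals are finite. The predictive distribution $Q$ has density $m\prod_t g_t$, and $\mathrm{BEP}(\phi)=\mathbb E_Q\phi$. The model may be misspecified.

*Randomization distributions.* Let $G_0=1$ and
$$G_t(w_{t-1},s_t)=\sum_{a_1,\dots,a_t}\ \prod_{j\le t}g_j(s_j,a_j\mid d_{j-1}).$$
We regard the final unblinding as one more decision, $S_{T+1}=(A_1,\dots,A_T)$, and set
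$$\kappa_t(s_t\mid w_{t-1})=\frac{G_t}{G_{t-1}}\quad(t\le T),\qquad \kappa_{T+1}(a_1,\dots,a_T\mid w_T)=\frac{\prod_{j\le T}g_j}{G_T}. \tag{3}$$
These are probability vectors, and any fixed one is used when a denominator vanishes. Under every null distribution, $\kappa_t$ is the law of $S_t$ given $W_{t-1}$.

*Ranks.* Let $\mu=\kappa\otimes\mathrm{Leb}$, where $\kappa$ is a probability on a finite set and $\mathrm{Leb}$ is Lebesgue measure on $(0,1)$. For a score $\xi(s,u)\in[0,\infty]$ that is nonincreasing in $u$, define its rank and its decreasing rearrangement by
$$
\begin{aligned}
R[\xi](s,u)&=\mu\{(s',u'):\ \xi(s',u')>\xi(s,u),\ \text{ or }\ \xi(s',u')=\xi(s,u)\text{ and }u'\le u\},\\
\xi^\downarrow(u)&=\inf\{c\ge0:\ \mu(\xi>c)\le u\}.
\end{aligned}
$$
At step $t$ both are computed with $\mu_t=\kappa_t(\cdot\mid w_{t-1})\otimes\mathrm{Leb}$.

*Definition of the scores.* Start from $h_{T+1}(w_T;a,u)=m(d)$, where $d$ has blinded history $w_T$ and assignments $a$. Working backwards, alternate the operations
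$$f_t(w_t;\cdot)=h_{t+1}(w_t;\cdot,\cdot)^\downarrow,\qquad h_t(w_{t-1};s,u)=\int f_t(w_{t-1},s,z;u)\,\nu_t(dz), \tag{4}$$
ending with $f_0=h_1^\downarrow$. The first operation averages distribution functions over decisions. The second integrates quantile functions over records.

> **Algorithm 1.** Draw $V$ uniformly from $(0,1)$ and set $P_{T+1}=V$. For $t=T+1,\dots,1$ compute
> $$P_{t-1}=R[h_t(W_{t-1};\cdot,\cdot)](S_t,P_t). \tag{5}$$
> Report $P^*=P_0$, and reject $H_0$ if $P^*\le\alpha$.

The first iterate $P_T$ is the selective randomization $p$-value with statistic $m$. The score $h_t(w;s,u)$ measures the power gained per unit of conditional error spent after decision $s$. Each later iteration therefore moves error probability towards the decisions where it is most useful.

**Proposition 1.** *For every protocol, working model, prior and external dataset, $P^*$ is uniform on $(0,1)$ under every $p\in\mathcal P_0$. For every $\alpha\in[0,1]$ and every $\alpha$-level test $\phi$ of $H_0$,*
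$$\mathrm{BEP}(\phi)\ \le\ Q(P^*\le\alpha)\ =\ \int_0^\alpha f_0(u)\,du .$$

The proof is in Section SM1. The competing tests are unrestricted, and include selective, combination and betting tests. We note four properties.

1. If $\kappa_t$ is a point mass, then $P_{t-1}=P_t$. Hence $P^*=P_T$ when the decisions are functions of the blinded history. This recovers Proposition 1 of Ren et al. and extends it to covariate-adaptive and response-adaptive randomization.
2. $P^*$ is nondecreasing in $V$. Its limit as $V\uparrow1$ is a valid, possibly conservative, non-randomized $p$-value.
3. Recruiters may learn earlier assignments and select patients accordingly. Including those assignments in $S_t$ gives the optimal test among those that remain valid under such selection.
4. The proof allows a weight $\omega(\theta,d)\in[0,1]$ inside the integral defining $m$. One can thus maximize the probability of both rejecting $H_0$ and selecting a subgroup that benefits.

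*Numerical approximation.* Suppose Algorithm 1 is run with other nonnegative scores $\hat h_t(w_{t-1};s,u)$, nonincreasing in $u$, and returns $\hat P$. These scores may come from simulations independent of the trial. Let $\tilde h_{T+1}=m$ and $\tilde h_t=\int\hat h_{t+1}^\downarrow\,d\nu_t$ for $t\le T$. The error made in one step of (4) is
$$\epsilon_t=\int\|\hat h_t-\tilde h_t\|_{L^1(\mu_t)}\,d\lambda_{t-1},\qquad \lambda_t(dw_t)=\prod_{j\le t}\kappa_j(s_j\mid w_{j-1})\,\nu_j(dz_j).$$

**Proposition 2.** *$\hat P$ is uniform under every $p\in\mathcal P_0$, and for every $\alpha$,*
$$Q(\hat P\le\alpha)\ \ge\ Q(P^*\le\alpha)-\sum_{t=1}^{T+1}\epsilon_t .$$

### 2.3 One-sided Testing

We now index the trial by patients $i=1,\dots,n$. The protocol draws a decision $S_i$, and the covariates $X_i$ are observed. Write $B_i=(\mathcal D_{i-1},S_i,X_i)$. The patient receives the experimental therapy ($A_i=1$) with known probability $e(B_i)$, and has an outcome $Y_i$ in a Borel subset of $\mathbb R$. Larger outcomes are better, and $\mathcal D_i=(B_i,A_i,Y_i)$. The hypothesis of no benefit is
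$$H_0^{\le}:\quad \mathrm{pr}(Y_i>y\mid B_i,A_i=1)\le \mathrm{pr}(Y_i>y\mid B_i,A_i=0)\quad\text{for all } i \text{ and } y .$$
The conditional laws of the covariates and outcomes are otherwise arbitrary. The hypothesis includes independent patients with harm or no effect in each subgroup. It also includes every table of potential outcomes with $Y_i(1)\le Y_i(0)$.

We attach a nonincreasing function $f$ and a $p$-value to each history, starting from $f(\mathcal D_n;u)=m(\mathcal D_n)$ and the $p$-value $V$. To pass from $B_i$ back to $\mathcal D_{i-1}$ we use (4) and (5), with record $X_i$ and with $\kappa$ equal to the protocol's law of $S_i$ given $\mathcal D_{i-1}$. If $e(B_i)\in\{0,1\}$, we treat $Y_i$ in the same way, as a record that follows a trivial decision.

*The one-sided step.* It remains to pass from $\mathcal D_i$ back to $B_i$ when $e=e(B_i)\in(0,1)$. Write $f^a(y;u)=f(B_i,a,y;u)$, and let $\nu$ be the reference measure of $Y_i$. An *upper set* is $\emptyset$, $\mathbb R$, $[x,\infty)$ or $(x,\infty)$. For $u_1,u_0\in(0,1)$, let $C(u_1,u_0)$ be the largest upper set $U$ that maximizes
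$$\int_U\{f^1(y;u_1)-f^0(y;u_0)\}\,\nu(dy). \tag{6}$$
We replace the current $p$-value $P$ by $R_{A_i}(Y_i,P)$, where
$$
\begin{aligned}
R_1(y,u)&=e\,u+(1-e)\,\mathrm{Leb}\{u_0:\ y\notin C(u,u_0)\},\\
R_0(y,u)&=(1-e)\,u+e\,\mathrm{Leb}\{u_1:\ y\in C(u_1,u)\}.
\end{aligned} \tag{7}
$$
Set $c_a(y;\alpha)=\mathrm{Leb}\{u:R_a(y,u)\le\alpha\}$. The new function $f(B_i;\cdot)$ is the left derivative of
$$F(B_i;\alpha)=\int\Big\{e\int_0^{c_1(y;\alpha)}f^1(y;u)\,du+(1-e)\int_0^{c_0(y;\alpha)}f^0(y;u)\,du\Big\}\,\nu(dy). \tag{8}$$
Section SM3 shows that these objects are well defined. Let $P^+$ be the $p$-value obtained at the empty history.

**Proposition 3.** *For every protocol, working model, prior and external dataset, and every $\alpha$, the test that rejects when $P^+\le\alpha$ has level $\alpha$ under $H_0^{\le}$ and maximizes the BEP among all $\alpha$-level tests of $H_0^{\le}$. Its BEP is $\int_0^\alpha f(\emptyset;u)\,du$. If all the inequalities in $H_0^\le$ are equalities, $P^+$ is uniform.*

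*Choice of the protocol.* Suppose that covariates and outcomes take finitely many values, with counting reference measures. At each history the investigator may randomize over a finite menu of decisions, each of which fixes the eligibility criteria and $e$. Write $F(\cdot\,;b)=\int_0^b f(\cdot\,;u)\,du$. Keep (8), and replace the decision step by
$$F(\mathcal D_{i-1};\alpha)=\max\Big\{\sum_s\kappa(s)\sum_xF(\mathcal D_{i-1},s,x;b_s):\ \sum_s\kappa(s)b_s=\alpha\Big\}, \tag{9}$$
where the maximum is over probability vectors $\kappa$ and numbers $b_s\in[0,1]$.

**Corollary 1.** *The resulting $F(\emptyset;\alpha)$ is the maximum BEP over all protocols and all $\alpha$-level tests of $H_0^\le$.*

*The role of the null hypothesis.* Under $H_0^\le$, a patient's prognosis may depend on earlier assignments, as it can in an open-label trial. One might instead require validity only for fixed tables of potential outcomes. For that smaller null hypothesis, Proposition 3 has no general analogue.

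**Proposition 4.** *There is a completely randomized trial with three patients, and a working model and prior, for which no $p$-value maximizes the BEP at both $\alpha=1/3$ and $\alpha=2/3$ among the tests valid for all fixed tables with $Y_i(1)\le Y_i(0)$.*

### 2.4 An Enrichment Trial with Binary Outcomes

Consider two subgroups and an even number $n$ of patients, enrolled one at a time and randomized by fair coins. The first patient comes from subgroup 1. If $Y_i=A_i$, a result that favors the experimental therapy, the next patient comes from the same subgroup. Otherwise enrollment switches to the other subgroup.

The working model has response probability $\theta_{a,k}$ for arm $a$ in subgroup $k$. Suppose that, with posterior probability one given the ED, both effects $\theta_{1,k}-\theta_{0,k}$ are nonnegative and at least one is at least $\delta>0$.

**Proposition 5.** *In this trial, every test with level $\alpha$ conditionally on the blinded history has BEP at most $2\alpha$. The tests based on $P^*$ and $P^+$ have BEP at least*
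$$1-\exp\Big[-\big\{\delta\sqrt n/8-\sqrt{\log(1/\alpha)/2}\big\}_+^2\Big].$$

The first bound applies to the selective randomization test with any statistic, including $m$. Using the statistic of Ren et al. in a conditional test can therefore lose almost all the available power.

### 2.5 One-sided Testing with Normally Distributed Outcomes

Ren et al. propose two statistics for one-sided permutation tests. The first, $\tilde m_1$, is the posterior probability that the effect exceeds a threshold $\tilde\theta$ in some subgroup. The second, $\tilde m_2$, is the posterior mean of the average positive part of the effects. Take their linear working model
$$Y_i\mid X_i,A_i\sim N(\theta_0+\theta_1X_i+\theta_2A_i+\theta_3A_iX_i,\ 1),$$
with their normal prior and a fixed external dataset.

**Proposition 6.** *Let $X_i$ be uniform on $\{0,1,2\}$, $A_i\sim\mathrm{Bernoulli}(1/2)$ and $\varepsilon_i\sim N(0,1)$, all independent, and let $Y_i=-A_i\,\mathbb I(X_i=2)+\varepsilon_i$. The permutation test with a fixed number $J\ge1/\alpha-1$ of random permutations, based on $\tilde m_2$ or on $\tilde m_1$ with $0<\tilde\theta<1/6$, rejects with probability tending to one as $n\to\infty$.*

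No patient benefits in this example. With the same working model, $P^+$ rejects with probability at most $\alpha$ for every $n$, by Proposition 3.

## 3 Discussion

With fixed enrollment, the ED determine how treatment assignments are ranked. With adaptive enrollment, they also determine how the type I error is divided among the interim decisions. Propositions 1 and 3 make both choices optimally, each with one $p$-value for all levels.

The protocol must be prespecified. The guarantee concerns the global null hypothesis and, unlike that of a selective test, is not conditional on the selected subgroup. Optimality is relative to $H_0$ and $H_0^\le$, and stronger assumptions, such as a common population along all decision paths, may allow more power. Finally, the cost of the exact recursion can grow exponentially with the number of steps. Proposition 2 justifies approximating $P^*$, but we have not studied efficient implementations.

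# Supplementary Materials

## SM1 Proof of Proposition 1

We use the following fact twice.

**(O)** If $\prec$ is a measurable total order on a standard Borel space with an atomless probability $\mu$, then $R(\omega)=\mu\{\omega':\omega'\prec\omega\}$ is uniform under $\mu$.

Indeed, $\int R^k\,d\mu$ is the probability that a specified one of $k+1$ independent draws comes last in the order. This equals $1/(k+1)$, the $k$th moment of the uniform distribution.

The next lemma combines the probability integral transform with the Neyman–Pearson lemma.

**Lemma SM1.** *Let $\xi$, $\mu$ and $R=R[\xi]$ be as in Section 2.2.*

*(a) $R$ is nondecreasing in $u$ and uniform under $\mu$.*

*(b) Under the measure $\xi\,d\mu$, the variable $R$ has density $\xi^\downarrow$.*

*(c) If $0\le\psi\le1$ and $b=\int\psi\,d\mu$, then $\int\psi\xi\,d\mu\le\int_0^b\xi^\downarrow(u)\,du$.*

*Proof.* Order the points by decreasing $\xi$, then by increasing $u$, then by $s$. The rank $R$ is the measure of the set of predecessors, so (a) follows from (O) and the monotonicity of $\xi$.

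The set $\{\xi>c\}$ is an initial segment of this order. Hence
$$\{R<\mu(\xi>c)\}\subset\{\xi>c\}\subset\{R\le\mu(\xi>c)\}.$$
Also, $\xi^\downarrow(u)>c$ if and only if $u<\mu(\xi>c)$. Taking rational $c$ shows that $\xi=\xi^\downarrow(R)$ almost surely, which gives (b). Finally,
$$\int\psi\xi\,d\mu=\int_0^\infty\!\!\int_{\{\xi>c\}}\psi\,d\mu\,dc\le\int_0^\infty\min\{b,\mu(\xi>c)\}\,dc=\int_0^b\xi^\downarrow(u)\,du.\qquad\square$$

The description of $\{\xi^\downarrow>c\}$ and Tonelli's theorem show that the functions in (4) and (5) are jointly measurable. Each $h_t$ is nonincreasing in $u$. Moreover $R(s,u)\in(0,1)$ whenever $\kappa(s)>0$, so Algorithm 1 is almost surely well defined.

The ratios in (3) telescope:
$$\prod_{t\le T}g_t=\prod_{t\le T+1}\kappa_t, \tag{S.1}$$
where both sides vanish if some $G_t=0$.

*Step (i): the null distribution.* By (2) and (S.1), a null distribution can be generated in the following order. Draw $S_t\sim\kappa_t$ and $Z_t\sim r_t$ for $t=1,\dots,T$, and draw the assignments $S_{T+1}\sim\kappa_{T+1}$ last. Given $W_T$, the pair $(S_{T+1},V)$ has law $\mu_{T+1}$, so $P_T$ is conditionally uniform by Lemma SM1(a).

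If $P_t$ is uniform given $W_t$, then $(S_t,P_t)$ has law $\mu_t$ given $W_{t-1}$. The same lemma shows that $P_{t-1}$ is uniform given $W_{t-1}$. By induction, $P^*$ is uniform.

*Step (ii): the power of $P^*$.* Let $\Lambda_t(w_t)$ be the measure
$$\Big\{\prod_{j=t+1}^T\kappa_j(s_j\mid w_{j-1})\,\nu_j(dz_j)\Big\}\,\kappa_{T+1}(a\mid w_T)\,dv$$
on the continuation of $w_t$, the assignments and $V$. By (S.1), $\mathrm{BEP}(\phi)=\int\phi\,m\,d\Lambda_0$.

We claim that $P_t$ has density $f_t(w_t;\cdot)$ under $m\,d\Lambda_t(w_t)$. For $t=T$ this is Lemma SM1(b). Suppose it holds for $t$. By Tonelli's theorem, under $m\,d\Lambda_{t-1}(w_{t-1})$ the pair $(S_t,P_t)$ has density $h_t$ with respect to $\mu_t$. Lemma SM1(b) then gives the claim for $t-1$. At $t=0$ we obtain $Q(P^*\le\alpha)=\int_0^\alpha f_0$.

*Step (iii): the conditional errors of a competing test.* Let $\phi$ have level $\alpha$. Put $c_{T+1}(w_T,a)=\phi(d)$, and define backwards
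$$b_{t-1}(w_{t-1})=\sum_s\kappa_t(s\mid w_{t-1})\,c_t(w_{t-1},s),\qquad c_t(w_{t-1},s)=\sup_z b_t(w_{t-1},s,z).$$
Fix $\eta>0$. Moving forwards through the finitely many sequences of decisions, choose records $z_t(s_1,\dots,s_t)$ that attain these suprema within $\eta$. This fixed table defines some $p\in\mathcal P_0$, and (S.1) gives $\mathbb E_p\phi\ge b_0-T\eta$. Therefore $b_0\le\alpha$.

*Step (iv): the upper bound.* Let $\Pi_t(w_t)=\int\phi\,m\,d\Lambda_t(w_t)$. We show, for $t=T+1,\dots,1$ and every $w=w_{t-1}$, that
$$\Pi_{t-1}(w)\le\sum_s\kappa_t(s\mid w)\int_0^{c_t(w,s)}h_t(w;s,u)\,du\le\int_0^{b_{t-1}(w)}f_{t-1}(w;u)\,du. \tag{S.2}$$
The second inequality is Lemma SM1(c) with $\psi(s,u)=\mathbb I\{u\le c_t(w,s)\}$. The first is an equality when $t=T+1$. For $t\le T$, the induction hypothesis and $b_t\le c_t$ give
$$\Pi_t(w,s,z)\le\int_0^{c_t(w,s)}f_t(w,s,z;u)\,du\qquad\text{for every }z.$$
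Integrating with respect to $\nu_t$ and $\kappa_t$ yields the first inequality. The upper limit does not depend on $z$, so measurability of $b_t$ is not needed.

At $t=1$, (S.2) and Step (iii) give $\mathrm{BEP}(\phi)\le\int_0^{b_0}f_0\le\int_0^\alpha f_0$. $\square$

## SM2 Proof of Proposition 2

Step (i) above applies to any scores, so $\hat P$ is uniform under $H_0$. For the power bound we may assume that every $\epsilon_t$ is finite. By backward induction, each $\hat h_t$ is then integrable with respect to $\mu_t$ and $\lambda_{t-1}$.

Put $\hat f_t=\hat h_{t+1}^\downarrow$, and let $K_t(w_t)$ be the image of $m\,d\Lambda_t(w_t)$ under the iterate $\hat P_t$. We identify densities with measures and write $\|\cdot\|$ for the total variation norm, equal to the $L^1$ norm for densities.

The map $R[\hat h_t]$ sends the measure $\kappa_t(s)\int K_t(du)\,d\nu_t$ to $K_{t-1}$. By Lemma SM1(b), it sends $\hat h_t\,d\mu_t$ to $\hat f_{t-1}$. Taking images does not increase the norm, so
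$$\|K_{t-1}-\hat f_{t-1}\|\le\sum_s\kappa_t(s)\int\|K_t-\hat f_t\|\,d\nu_t+\|\tilde h_t-\hat h_t\|_{L^1(\mu_t)},$$
where the sum is absent for $t=T+1$. The same inequality holds with $f$ in place of $K$, because
$$\|\xi^\downarrow-\zeta^\downarrow\|=\int_0^\infty|\mu(\xi>c)-\mu(\zeta>c)|\,dc\le\|\xi-\zeta\|_{L^1(\mu)}.$$
Integrate both recursions with respect to $\lambda_{t-1}$ and iterate. This gives $\|K_0-f_0\|\le2\sum_t\epsilon_t$. Both $K_0$ and $f_0$ are probability distributions, so their values on $(0,\alpha]$ differ by at most $\sum_t\epsilon_t$. $\square$

## SM3 Proof of Proposition 3 and Corollary 1

Fix $e\in(0,1)$ and functions $f^a(y;u)\ge0$ that are nonincreasing in $u$ and integrable with respect to $\nu\otimes\mathrm{Leb}$. Write $F^a(y;b)=\int_0^bf^a(y;u)\,du$, and let $F(\alpha)$ denote the quantity (8).

**Lemma SM2.** *The sets $C(u_1,u_0)$ exist, each $R_a$ is strictly increasing in $u$, and the following hold.*

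*(a) $c_1(y;\alpha)$ is nondecreasing in $y$, and $e\,c_1(y;\alpha)+(1-e)\,c_0(y;\alpha)=\alpha$ for every $y$.*

*(b) Let $b_1,b_0$ be $[0,1]$-valued functions such that*
$$e\,b_1(y)+(1-e)\,b_0(y')\le\alpha\qquad\text{whenever }y\le y'. \tag{S.3}$$
*Then $eF^1\{y;b_1(y)\}+(1-e)F^0\{y;b_0(y)\}$ is bounded above by a measurable function whose $\nu$-integral is at most $F(\alpha)$.*

*(c) $F$ is concave, nondecreasing and continuous on $[0,1]$, with $F(0)=0$.*

*Proof.* *Existence and monotonicity of $C$.* Let $\Delta(y;u_1,u_0)$ be the integrand in (6). It is $\nu$-integrable, since $f^a(y;u)\le F^a(y;1)/u$. Every sequence of upper sets has a monotone subsequence, along which $\int_U\Delta\,d\nu$ converges to its value at the limit set. Hence the maximum is attained, and the union of all maximizers is a maximizer.

Put $M(x)=\int_{[x,\infty)}\Delta\,d\nu$. The same limiting argument shows that $y\in C$ if and only if
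$$\sup_{x\in\mathbb Q,\,x\le y}M(x)=\sup_{x\in\mathbb Q}M(x).$$
This condition is jointly measurable in $y,u_1,u_0$ and the history.

Suppose $\Delta\le\Delta'$, with largest maximizers $C$ and $C'$. If $C'\subsetneq C$, then
$$\int_{C\setminus C'}\Delta'\,d\nu\ge\int_{C\setminus C'}\Delta\,d\nu\ge0,$$
so $C$ would be a larger maximizer for $\Delta'$. Thus $C\subset C'$. It follows that $C(u_1,u_0)$ decreases in $u_1$ and increases in $u_0$. In particular, each $R_a$ is strictly increasing in $u$, with values in $(0,1)$.

*Part (a).* Fix $y$, and give $\{0,1\}\times(0,1)$ the law $\mathrm{Bernoulli}(e)\otimes\mathrm{Leb}$. Order the points within each arm by $u$. Place $(1,u_1)$ before $(0,u_0)$ if $y\in C(u_1,u_0)$, and after it otherwise. Among any three points, two lie in the same arm, and the monotonicity of $C$ rules out a cycle. The relation is therefore a total order.

By (7), $R_a(y,u)$ is the measure of the predecessors of $(a,u)$. Fact (O) gives $ec_1+(1-e)c_0=\alpha$. Since every $C$ is an upper set, $R_1$ is nonincreasing in $y$, and so $c_1$ is nondecreasing in $y$.

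*Part (b).* Put
$$\bar u=\frac{\alpha-eu}{1-e},\qquad u_-=\max\Big\{0,\frac{\alpha-1+e}{e}\Big\},\qquad u_+=\min\Big\{1,\frac\alpha e\Big\}.$$
Both $u$ and $\bar u$ lie in $[0,1]$ exactly when $u\in[u_-,u_+]$. Define
$$c(y)=\max\Big\{u_-,\ \sup_{y'\le y}b_1(y')\Big\}.$$
This function is nondecreasing, hence measurable. By (S.3), it takes values in $[u_-,u_+]$ and satisfies $b_1\le c$ and $b_0\le\bar c$. It therefore suffices to bound
$$L(c)=\int\big[eF^1\{y;c(y)\}+(1-e)F^0\{y;\bar c(y)\}\big]\,\nu(dy).$$
By Fubini's theorem,
$$L(c)=L(u_-)+e\int_{u_-}^{u_+}\!\int_{\{y:\,c(y)>u\}}\Delta(y;u,\bar u)\,\nu(dy)\,du. \tag{S.4}$$
Each set $\{c>u\}$ is an upper set, restricted to the outcome space. Hence
$$L(c)\le L(u_-)+e\int_{u_-}^{u_+}\!\int_{C(u,\bar u)}\Delta(y;u,\bar u)\,\nu(dy)\,du. \tag{S.5}$$

We now show that $c_1$ attains this bound. Take $u\in(u_-,u_+)$.

- If $y\in C(u,\bar u)$, then $y\in C(u,u_0)$ for all $u_0\ge\bar u$. Thus $R_1(y,u)\le\alpha$ and $c_1(y;\alpha)\ge u$.
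- If $y\notin C(u,\bar u)$, then $y\notin C(u,u_0)$ for all $u_0\le\bar u$. Thus $R_1(y,u)\ge\alpha$, and strict monotonicity gives $c_1(y;\alpha)\le u$.

For each $y$, the conditions $c_1(y;\alpha)>u$ and $y\in C(u,\bar u)$ therefore agree for all but at most one $u$. By (S.4), the right side of (S.5) equals $L(c_1)$. By part (a), $L(c_1)=F(\alpha)$.

*Part (c).* By (a), the pair $(c_1,c_0)$ satisfies (S.3). By (b), $F(\alpha)$ is therefore the maximum of a concave functional over the measurable pairs satisfying (S.3). These constraints are jointly linear in $(b_1,b_0,\alpha)$ and weaken as $\alpha$ grows. So $F$ is concave and nondecreasing, and hence continuous on $(0,1]$. Since $c_a\le\alpha/\min(e,1-e)$, dominated convergence gives $F(\alpha)\to F(0)=0$ as $\alpha\downarrow0$. $\square$

*Proof of Proposition 3.* For a history $H$, let $P(H)$ be its $p$-value and $F(H;b)=\int_0^bf(H;u)\,du$. By Lemma SM2(c), this agrees with (8) and $f(H;\cdot)$ is nonincreasing. Let $\Lambda(H)$ be the product of the protocol probabilities and reference measures over the rest of the trial, together with the law of $V$.

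For a test $\phi$, define $b(\mathcal D_n)=\phi(\mathcal D_n)$ and
$$
\begin{aligned}
b(B_i)&=\sup_{y\le y'}\{e\,b(B_i,1,y)+(1-e)\,b(B_i,0,y')\},\\
b(\mathcal D_{i-1})&=\sum_s\kappa(s)\sup_x b(\mathcal D_{i-1},s,x).
\end{aligned}
$$
We prove three statements by backward induction, for all $\alpha\in[0,1]$.

1. Under $H_0^\le$, $\mathrm{pr}\{P(H)\le\alpha\mid H\}\le\alpha$, with equality if the two arms always have the same conditional outcome law.
2. $\int\mathbb I\{P(H)\le\alpha\}\,m\,d\Lambda(H)=F(H;\alpha)$.
3. $\int\phi\,m\,d\Lambda(H)\le F\{H;b(H)\}$.

All three hold at $H=\mathcal D_n$. The steps that use (4) and (5) preserve them, by Steps (i), (ii) and (iv) of Section SM1. For statement 1 we also use that the rank is nondecreasing in $u$, so a stochastically larger input gives a stochastically larger output.

Consider a one-sided step at $B_i$. Statement 2 with $\alpha=1$ gives $\iint f^a\,du\,d\nu=m(B_i)<\infty$, so Lemma SM2 applies. Write $\mathbb E_a$ for the null expectation given $B_i$ and $A_i=a$. By the induction hypothesis and Lemma SM2(a),
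$$
\begin{aligned}
\mathrm{pr}\{P(B_i)\le\alpha\mid B_i\}&\le e\,\mathbb E_1c_1(Y_i;\alpha)+(1-e)\,\mathbb E_0c_0(Y_i;\alpha)\\
&=\alpha+e\{\mathbb E_1c_1(Y_i;\alpha)-\mathbb E_0c_1(Y_i;\alpha)\}\le\alpha .
\end{aligned} \tag{S.6}
$$
The last inequality uses $H_0^\le$ and the monotonicity of $c_1$. Both inequalities are equalities when the arms have the same laws. This proves statement 1. Statement 2 follows from (8), because $\{u:R_a(y,u)\le\alpha\}$ is an initial interval of length $c_a(y;\alpha)$. Statement 3 follows from Lemma SM2(b), with $b_a(y)=b(B_i,a,y)$ and $\alpha=b(B_i)$.

Finally, let $\phi$ have level $\alpha$ under $H_0^\le$. There are finitely many sequences of decisions and assignments. Moving forwards along them, choose covariates $x$ and outcomes $y\le y'$ that attain the suprema defining $b$ within $\eta$. Give the patient outcome $y$ under the experimental therapy and $y'$ under control. The resulting distribution satisfies $H_0^\le$ and has $\mathbb E\phi\ge b(\emptyset)-2n\eta$. Hence $b(\emptyset)\le\alpha$, and statements 2 and 3 give
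$$\mathrm{BEP}(\phi)\le F(\emptyset;\alpha)=Q(P^+\le\alpha).\qquad\square$$

*Proof of Corollary 1.* The maximum in (9) is attained by compactness. In the variables $\kappa(s)$ and $\kappa(s)b_s$, the objective is concave and the constraints are linear. By induction, every $F(H;\cdot)$ is concave, nondecreasing and bounded by a constant multiple of its argument. Lemma SM2 therefore still applies. Statement 3 holds for every protocol, because (9) maximizes over $\kappa$. This gives the upper bound.

To attain it, carry a budget $b$ through the trial, starting from $b=\alpha$. At $\mathcal D_{i-1}$, solve (9) at level $b$, draw $S_i$ from the maximizing $\kappa$, and replace $b$ by $b_{S_i}$. After the outcome, replace $b$ by $c_{A_i}(Y_i;b)$, or leave it unchanged if $e\in\{0,1\}$. Reject with probability equal to the final budget.

The budget is a function of the history, so this defines a protocol and a test. Under $H_0^\le$ the budget is a supermartingale, by the constraint in (9) and the second line of (S.6). The test therefore has level $\alpha$. Its BEP is $F(\emptyset;\alpha)$, by backward induction with (8) and (9). $\square$

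## SM4 Proof of Proposition 4

One of three patients is chosen uniformly for treatment, and outcomes lie in $\{0,1,2\}$. Write $(j;y_1y_2y_3)$ for the data when patient $j$ is treated. The working model consists of four deterministic tables $(Y(0),Y(1))$,
$$(000,000),\qquad(000,002),\qquad(100,220),\qquad(010,220),$$
with probabilities $1/6,\,1/6,\,1/3,\,1/3$.

The support of $Q$ has ten points. Five of them have a treated outcome equal to 2, and their total mass is $9/18$. On the other five, write $x_j=\phi(j;000)$ for $j=1,2,3$, $x_4=\phi(3;100)$ and $x_5=\phi(3;010)$. Then
$$18\,\mathrm{BEP}(\phi)\le9+2x_1+2x_2+x_3+2x_4+2x_5 .$$
The null tables $(000,000)$, $(100,000)$ and $(010,000)$ impose
$$x_1+x_2+x_3\le3\alpha,\qquad x_1+x_4\le3\alpha,\qquad x_2+x_5\le3\alpha .$$
Hence $18\,\mathrm{BEP}\le13+x_3$ at $\alpha=1/3$, and $18\,\mathrm{BEP}\le17-x_3$ at $\alpha=2/3$.

Let $\phi_1$ reject at the support points that have a treated outcome 2 or have $j=3$. Let $\phi_2$ reject at all support points except $(3;000)$. Their BEPs are $14/18$ and $17/18$. To check their levels, consider any null table.

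- Suppose some $Y_j(1)=2$. Then $Y_j(0)=2$, so the other two assignments show a control outcome 2 and fall outside the support. Each test rejects for at most one assignment.
- Otherwise, $\phi_1$ can reject only for $j=3$. If $\phi_2$ rejects for both $j=1$ and $j=2$, then $Y(0)=000$. The third assignment then gives $(3;000)$, where $\phi_2$ does not reject.

Thus $\phi_1$ has level $1/3$ and $\phi_2$ has level $2/3$. Every optimal test consequently has $x_3=1$ at level $1/3$ and $x_3=0$ at level $2/3$. The rejection probability of a $p$-value at a given data point cannot decrease as the level increases. $\square$

## SM5 Proofs of Propositions 5 and 6

*Proof of Proposition 5.* Let $I_i=\mathbb I(Y_i=A_i)$. The blinded history determines $I_1,\dots,I_{n-1}$, and hence $A_1,\dots,A_{n-1}$. Under $H_0$, the last assignment is conditionally a fair coin. A test with conditional level $\alpha$ thus satisfies $\phi\le2\alpha$ at every possible dataset.

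For the lower bound, we use the statistic $\sum_iI_i$ of Simon and Simon (2013) and reject when
$$\sum_iI_i\ge n/2+\{n\log(1/\alpha)/2\}^{1/2}.$$
Under both $H_0$ and $H_0^\le$ we have $\mathrm{pr}(I_i=1\mid\mathcal D_{i-1})\le1/2$. The Azuma–Hoeffding inequality shows that this test has level $\alpha$.

Now fix $\theta$. Let $2x$ be the effect in the subgroup of patient $2j-1$, and $2x'$ the effect in the other subgroup. Then $0\le x,x'\le1/2$ and $\max(x,x')\ge\delta/2$, so
$$\mathbb E_\theta(I_{2j-1}+I_{2j}\mid\mathcal D_{2j-2})-1=x+(\tfrac12+x)x+(\tfrac12-x)x'\ge x+\tfrac12x'\ge\tfrac\delta4 .$$
Applied to the $n/2$ pairs, the Azuma–Hoeffding inequality gives
$$\mathrm{pr}_\theta\Big(\sum_iI_i\le n/2+n\delta/8-t\Big)\le\exp(-t^2/n),\qquad t\ge0 .$$
This yields the stated bound for the test above. By Propositions 1 and 3, the bound also holds for $P^*$ and $P^+$. $\square$

*Proof of Proposition 6.* The posterior of $\theta$ is normal, with covariance $O_p(1/n)$, and its mean converges in probability to the population least squares coefficients. The least squares line through $(0,0)$, $(1,0)$ and $(2,-1)$ is $1/6-x/2$. Hence the posterior of $(\theta_2,\theta_3)$ concentrates at $(1/6,-1/2)$. The fitted effects at $x=0,1,2$ converge to $1/6$, $-1/3$ and $-5/6$. Therefore $\tilde m_1\to1$ and $\tilde m_2\to1/18$ in probability.

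For a uniform random permutation $\tau$ and a square-integrable function $\psi$,
$$n^{-1}\sum_iA_{\tau_i}\psi(X_i,Y_i)\to\tfrac12\,\mathbb E\psi(X,Y)\quad\text{in probability}.$$
Indeed, given the data, the mean of the left side is the product of the two sample means, and its variance is $O_p(1/n)$. After permutation, the fitted lines in the two arms thus have the same limit. The posterior of $(\theta_2,\theta_3)$ concentrates at zero, and both statistics tend to zero in probability.

With probability tending to one, the observed statistic exceeds all $J$ permuted values. The permutation $p$-value then equals $1/(J+1)\le\alpha$. $\square$
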